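# Exact local parameter reconstruction under unknown bounded inputs for systems with a dominant unstable direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the presence of an unknown bounded input, adaptive observers normally recover parameters only up to an error that scales with the input. We show that sensitivity to initial conditions can remove this error, with no probing signal and no model of the input. The systems are in output-injection form, may be nonlinear in the parameters, and have an exactly measured output. Suppose that one direction expands uniformly and dominates the others, that the regressor is exciting along it, and that sufficiently accurate initial guesses of the parameters and of this direction are available. Then, for every sufficiently small input depending on time only and almost every initial state, an explicit finite-order observer converges to the true parameters at the rate $t^{-1/2}$, up to logarithms. A stronger excitation condition allows inputs of any known size. The exponent $1/2$ is optimal, and exact convergence is impossible near exponentially stable solutions. The assumptions are verified for two coupled van der Pol oscillators with eight unknown coefficients.

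**Keywords:** adaptive observers, unknown inputs, nonlinear parametrization, chaotic systems, instrumental variables.

## 1. Introduction

Adaptive observers for systems whose nonlinearities depend on the measured output go back to Bastin and Gevers (1988). They have been extended to bounded disturbances (Marino et al., 2001), to general nonlinear parametrization (Tyukin et al., 2013), and to parametric constraints (Tyukin et al., 2014). If the equations contain an unknown term $\xi(t)$ with $\|\xi\|\le\Delta$, these extensions guarantee an asymptotic parameter error bounded by an increasing function of $\Delta$.

Such an error appears unavoidable. Take the neuron model studied by Tyukin et al. (2014), with an unknown injected current $I(t)$:
$$\tau_m\dot V=-V+A_f\tanh(\sigma_fV/A_f)-q+I(t),\qquad \tau_s\dot q=-q+\sigma_sV. \tag{1}$$
Whatever voltage is recorded, a change of $\sigma_f$ can be offset exactly by a change of $I$. Worst-case identification theory is built on this kind of ambiguity (Tse et al., 1993).

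The offsetting current, however, is tailored to the recorded solution. If neighbouring solutions merge, it suits all of them. If they separate, it may suit only a null set of initial states. We therefore ask whether one observer can converge exactly for *every* bounded input and *almost every* initial state.

We give a positive answer, locally in the parameters, for systems with a dominant unstable direction along which the regressor is exciting (Theorem 3). These assumptions hold for all small inputs near a hyperbolic attractor with one unstable direction and a nondegenerate regressor (Theorem 6). The answer is negative near exponentially stable solutions, and hence for the stable oscillations of (1). The convergence rate is optimal up to logarithms (Theorem 7). Without hyperbolicity or an initial guess, a spreading condition still confines the parameter to a finite list (Theorem 8).

The closest earlier results are those of Goldenshluger and Polyak (1993) and Granichin (2004). They obtain consistency under arbitrary noise from a random regressor of known mean that is independent of the noise. Instrumental-variable methods likewise require a signal uncorrelated with the disturbance (Söderström and Stoica, 1983). Here no such signal is supplied, and the regressor is itself driven by the unknown input. Benefits of chaos for identification have been found by Horbelt and Timmer (2003), Tran and Ward (2017) and Shumaylov et al. (2025), in settings without a persistent unknown input.

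We construct the missing instrument by integrating by parts along unstable curves. This device comes from linear response theory (Ruelle, 2008), where Chandramoorthy and Wang (2022) introduced recursions close to the first two filters in (5) below. Hyvärinen (2005) uses a related identity in statistics.

Section 2 states the problem and Section 3 defines the observer. The theorems are in Section 4, an example is in Section 5, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

## 2. Problem Formulation

Consider
$$\dot x=Ax+g(t,y,\theta)+\xi(t),\qquad y=Cx,\qquad x(0)=x_0, \tag{2}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $(A,C)$ is a known detectable pair. The vector $\theta$ collects all unknown parameters, linear or not. It belongs to a compact feasible set $\Omega\subset\mathbb R^p$. Known inputs are absorbed in the dependence of $g$ on $t$. This is the form used by Tyukin et al. (2014), with several outputs allowed. With $C=I$ it includes every smooth system whose state is measured.

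We assume that $g$, $\partial_tg$ and their derivatives in $(y,\theta)$ up to order four are continuous and bounded. If this holds on bounded sets of $(y,\theta)$ and the solutions stay in a bounded set, a cut-off gives the global bounds.

An input $\xi$ is *admissible* if it is measurable and $\|\xi(t)\|\le\Delta$ for all $t\ge0$. An *estimator* is any family of Borel maps $y|_{[0,t]}\mapsto\hat\theta(t)$. Given an open ball $U$ of initial states, we seek an observer such that, for each $\theta$ under consideration and each admissible $\xi$,
$$\lim_{t\to\infty}\hat\theta(t)=\theta\quad\text{for Lebesgue-almost every }x_0\in U. \tag{3}$$

The order of the quantifiers matters. The input may be chosen with full knowledge of the plant and the observer, and need not be stationary or have zero mean. It may not depend on $x_0$, so state-dependent modelling errors are excluded.

## 3. Observer Definition

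Choose $K$ so that $F=A-KC$ is Hurwitz. Let $\bar\theta$ be an initial guess, and let $\operatorname{pr}$ be the nearest-point projection onto the closed ball of radius $2\rho$ about $\bar\theta$. The observer is
$$\begin{aligned}
\dot{\hat x}&=A\hat x+g(t,y,\hat\theta)+Ke,\qquad e=y-C\hat x,\\
\dot{\hat\theta}&=\frac{\gamma}{t+t_0}\,Ze-(\hat\theta-\operatorname{pr}\hat\theta),
\end{aligned}\tag{4}$$
where $\rho,\gamma,t_0>0$. The instrument $Z\in\mathbb R^{p\times m}$ is generated by
$$\begin{aligned}
\dot u&=(J-\kappa I)u,\qquad J=A+g_yC,\qquad \kappa=u^TJu,\\
\dot b&=(J-2\kappa I)b+g_{yy}[Cu,Cu],\\
\dot P&=(F-\kappa I)P+g_{\theta y}[Cu],\\
\dot Q&=(F-2\kappa I)Q+g_{\theta y}[Cb]+g_{\theta yy}[Cu,Cu],\\
Z&=\big(2(u^Tb)\,CP-CQ\big)^T .
\end{aligned}\tag{5}$$
Here $u,b\in\mathbb R^n$ and $P,Q\in\mathbb R^{n\times p}$. Subscripts denote derivatives of $g$ at $(t,y,\hat\theta)$, and brackets contain the arguments of the $y$-derivatives. Initially $\hat\theta=\bar\theta$, $u$ equals a unit vector $\bar u$, and all other variables vanish. The order of the observer is $3n+2np+p$.

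The output-injection form is what makes (5) implementable: the variational equations of (2) involve the state only through $y$.

For large inputs we fix a unit vector $w\in\mathbb R^m$ and $k\ge1$, and replace $Ze$ in (4) by
$$k^{-1}Zw\,\sinh(k\,w^Te). \tag{6}$$

## 4. Main Result

Fix $\theta$ and $\xi$. Let $U$ have radius $R$, and let $2U$ be the concentric ball of radius $2R$. The usual filtered regressor is
$$\varphi=CM,\qquad \dot M=FM+g_\theta(t,y,\theta),\qquad M(0)=0.$$
All signals are regarded as functions of $(t,x_0)$. Given a unit vector $v_0$, primes denote derivatives with respect to $x_0$ in the direction $v_0$. Thus $v=x'=\Phi(t,0)v_0$, where $\Phi$ is the transition matrix of $A+g_y(t,y,\theta)C$. Let $\Pi(t)$ be the orthogonal projection onto $v(t)^\perp$.

**Definition 1.** The vector $v_0$ is a *dominant unstable direction* if there are $D,\alpha>0$ such that, for all $x_0\in2U$ and $t\ge\tau\ge0$,
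$$\max\{1,\|\Pi(t)\Phi(t,\tau)\|\}\le De^{-\alpha(t-\tau)}\frac{\|v(t)\|}{\|v(\tau)\|}. \tag{7}$$

By time $t$, a line of initial states parallel to $v_0$ has been stretched into a long curve. Let $\Psi_{t,z}(x_0)$ be the point of the line through $x_0$ whose image lies at signed arc length $z$ from the image of $x_0$. Put
$$\Gamma=\frac{\varphi'^T\varphi'}{\|v\|^2},\qquad \mathcal G(t,x_0)=\int_{-L}^{L}\Gamma\big(t,\Psi_{t,z}(x_0)\big)\,dz .$$
We require $DLe^{-\alpha L}\le R$, so that these points lie in $2U$ when $x_0\in U$ and $t\ge L$.

**Definition 2.** The regressor $\varphi$ is *exciting along $v$* if, for some such $L$ and some $\mu>0$,
$$\int_t^{t+L}\mathcal G(\tau,x_0)\,d\tau\ge\mu I\qquad\text{for all }t\ge L,\ x_0\in U.$$
It is *instantaneously exciting along $v$* if $\mathcal G(t,x_0)\ge\mu I$ for all these $t,x_0$.

Thus each combination of the regressors must vary from one solution to another. A parameter that merely multiplies a function of time fails this test, as it should, since it acts as part of $\xi$.

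**Theorem 3.** Let $v_0$ be a dominant unstable direction.

(a) Suppose that $\varphi$ is exciting along $v$. Then there are $\rho,\gamma,t_0,c>0$, depending only on $A,C,K,U,D,\alpha,L,\mu$ and the bounds on $g$, with the following property. If
$$\Delta\le\rho,\qquad\|\bar\theta-\theta\|\le\rho,\qquad\|\bar u-v_0\|\le\rho,$$
then $\hat\theta$, $x-\hat x$ and the variables in (5) are bounded for all $x_0\in U$, and
$$\int_U\|\hat\theta(t)-\theta\|^2dx_0\le\frac{c}{1+t},\qquad
\|\hat\theta(t)-\theta\|=O\Big(\frac{\ln^2t}{\sqrt t}\Big)\ \text{ for a.e. }x_0\in U. \tag{8}$$

(b) Suppose that $w^T\varphi$ is instantaneously exciting along $v$. Then the same holds for the law (6), with a suitable $k$, without the restriction $\Delta\le\rho$. Only $t_0$ and $c$ depend on $\Delta$.

*Proof.* We use two lemmas, proved in the Appendix. Constants denoted by $c$ do not depend on $\Delta,\rho,\gamma,t_0,k$. Those denoted by $\tilde c$ may. Write $\eta=\hat\theta-\theta$ and $q=(u,b,P,Q)$.

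**Lemma 4.** On $2U$ we have $\|x^{(j)}\|+\|M^{(j)}\|\le c\|v\|^j$ for the derivatives of orders $j=1,2,3$ along $v_0$. The bounded function
$$q_*=\Big(\frac{v}{\|v\|},\ \frac{x''}{\|v\|^2},\ \frac{M'}{\|v\|},\ \frac{M''}{\|v\|^2}\Big)$$
solves (5) with $\hat\theta\equiv\theta$ and $\bar u=v_0$. There are $\rho_0,\alpha_1>0$ such that, if $\|\bar u-v_0\|\le\rho_0$ and $\|\eta\|\le\rho_0$ on $[0,t]$, then
$$\|q(t)-q_*(t)\|\le ce^{-\alpha_1t}+c\int_0^te^{-\alpha_1(t-\tau)}\|\eta(\tau)\|\,d\tau. \tag{9}$$

Call a function $S(t,x_0)$ *diffusive* if $\int_U\|S\|^2dx_0\le\tilde c(1+t)$ and $S=O(\sqrt t\ln^2t)$ for almost every $x_0\in U$.

**Lemma 5.** If $\|G^{(j)}(t,x_0)\|\le\tilde c\,\|v(t,x_0)\|^{j-1}$ on $U$ for $j=0,1,2$, then $\int_0^tG'\,d\tau$ is diffusive.

We first prove (a).

*Step 1: the ideal instrument.* Let $Z_*$ be the value of $Z$ at $q_*$. Differentiation shows that
$$Z_*=-\big(\varphi'^T/\|v\|^2\big)'.$$
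The filtered input $\varepsilon(t)=C\int_0^te^{F(t-\tau)}\xi(\tau)d\tau$ satisfies $\|\varepsilon\|\le c\Delta$ and does not depend on $x_0$. Therefore
$$Z_*\varepsilon=-\Big(\frac{\varphi'^T\varepsilon}{\|v\|^2}\Big)',\qquad
\Gamma-Z_*\varphi=\Big(\frac{\varphi'^T\varphi}{\|v\|^2}\Big)'. \tag{10}$$
By Lemmas 4 and 5, the time integrals of both expressions are diffusive.

*Step 2: averaging $\Gamma$.* Fix $t\ge L$ and a line parallel to $v_0$, with coordinate $s$. On this line $\Psi_z=\Psi_{t,z}$ is the flow of $ds/dz=1/\|v\|$. Hence
$$\Psi_z'(s)=\|v(s)\|/\|v(\Psi_z(s))\|.$$
By Lemma 4, $\ln\|v\|$ has a bounded derivative with respect to $z$. For $|z|\le L$ this gives $1/c\le\Psi_z'\le c$ and $|\Psi_z''|\le c\|v\|$. Also $\|\Gamma\|\le c$ and $\|\Gamma'\|\le c\|v\|$. Consequently Lemma 5 applies to
$$G(t,s)=\frac1{2L}\int_{-L}^L\int_s^{\Psi_z(s)}\Gamma(t,s_1)\,ds_1\,dz,$$
extended by zero for $t<L$. We have $G'=\Gamma_1-\Gamma$, where
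$$\Gamma_1=\frac1{2L}\int_{-L}^L\Gamma(t,\Psi_z)\,\Psi_z'\,dz\ \ge\ \mathcal G/c .$$

Put $\bar\Gamma(t)=L^{-1}\int_t^{t+L}\Gamma_1d\tau$ for $t\ge L$. By Definition 2, $\bar\Gamma\ge\mu_1I$ for some $\mu_1>0$. Set $\bar\Gamma=\mu_1I$ for $t<L$. Since $\int_L^t(\bar\Gamma-\Gamma_1)d\tau$ is bounded, the functions
$$S_1=\int_0^tZ_*\varepsilon\,d\tau,\qquad S_2=\int_0^t(\bar\Gamma-Z_*\varphi)\,d\tau \tag{11}$$
are diffusive. They do not involve the observer's state. The remaining estimates hold for each individual $x_0$.

*Step 3: the error equation.* Put $r=t+t_0$ and $\ell=\hat\theta-\operatorname{pr}\hat\theta$. Assume $t_0\ge2$ and $4\rho\le\min\{\rho_0,1\}$. We have
$$\tfrac{d}{dt}(x-\hat x)=F(x-\hat x)+g(t,y,\theta)-g(t,y,\hat\theta)+\xi. \tag{12}$$
While $\|\eta\|\le4\rho$, (9) and (12) give $\|Ze\|\le c$. Hence $\frac d{dt}\|\ell\|\le-\|\ell\|+c\gamma/r$, and
$$\|\ell\|\le2c\gamma/r,\qquad\|\dot\eta\|\le3c\gamma/r,\qquad\|\eta\|\le3\rho+2c\gamma/t_0 .$$
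For large $t_0$ the last bound is below $4\rho$, so these estimates hold for all $t$. This proves boundedness.

Because $\|\dot\eta\|\le\tilde c/r$, replacing $\eta(\tau)$ by $\eta(t)$ in a convolution with a decaying exponential costs at most $\tilde c/r$. Thus (9), (12) and Taylor's formula give
$$\|Z-Z_*\|\le c\|\eta\|+\tilde c/r,\qquad\|e-\varepsilon+\varphi\eta\|\le c\|\eta\|^2+\tilde c/r. \tag{13}$$
It follows that
$$\dot\eta=\frac\gamma r\big(-\bar\Gamma\eta+\dot S_1+\dot S_2\eta+\mathcal R\big)-\ell, \tag{14}$$
with $\|\mathcal R\|\le c(\Delta+\rho)\|\eta\|+\tilde c/r$. Choose $\rho$ so that $2c\rho\le\mu_1/2$, then $\gamma=3/\mu_1$, and then $t_0$ as above.

*Step 4: convergence.* Define
$$\beta=\frac\gamma r(S_1+S_2\eta),\qquad\zeta=\eta-\beta,\qquad\Sigma=\frac{1+\|S_1\|+\|S_2\|}{r}.$$
Then $\|\beta\|+\|S_2\dot\eta\|\le\tilde c\,\Sigma$, and (14) becomes
$$\dot\zeta=\frac\gamma r\big(-\bar\Gamma\eta+\mathcal R-S_2\dot\eta\big)+\frac\beta r-\ell .$$
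The ball defining $\operatorname{pr}$ contains the ball of radius $\rho$ about $\theta$, so $\eta^T\ell\ge\rho\|\ell\|$. Therefore
$$-\zeta^T\ell\le(\|\beta\|-\rho)\|\ell\|\le\|\beta\|^2\|\ell\|/\rho\le\tilde c\,\Sigma^2/r .$$
For $V=\|\zeta\|^2$ we obtain
$$r\dot V\le-3V+\tilde c\sqrt V\,\Sigma+\tilde c\,\Sigma^2\le-2V+\tilde c\,\Sigma^2 .$$
Integration yields
$$\|\eta(t)\|^2\le\tilde c\,\Sigma(t)^2+\frac{\tilde c}{r^2}\Big(1+\int_0^t(\tau+t_0)\Sigma(\tau)^2d\tau\Big).$$
Since $S_1$ and $S_2$ are diffusive, (8) follows.

*Step 5: part (b).* Replace $\varphi,\varepsilon,e,Z$ by $w^T\varphi,w^T\varepsilon,w^Te,Zw$. The weight $\omega(t)=\cosh k\varepsilon(t)\ge1$ is bounded and independent of $x_0$. So is $\sinh k\varepsilon(t)$. Hence Steps 1 and 2 show that
$$S_1=\int_0^tk^{-1}Z_*\sinh k\varepsilon\,d\tau,\qquad S_2=\int_0^t\omega(\Gamma_1-Z_*\varphi)\,d\tau$$
are diffusive. Here $\Gamma_1\ge\mu_1I$ by instantaneous excitation, and we set $\Gamma_1=\mu_1I$ for $t<L$.

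The bound on (6) depends on $k$ and $\Delta$, which affects only the choice of $t_0$ in Step 3. Estimates (13) are unchanged. If $k\rho$ is small, expansion of $\sinh$ about $k\varepsilon$ gives (14) with $\bar\Gamma=\omega\Gamma_1$ and
$$\|\mathcal R\|\le c\,\omega\,(k^{-1}+k\rho)\|\eta\|+\tilde c/r,$$
where we used $|\sinh k\varepsilon|\le\omega$. Take $k$ large and then $\rho$ small, so that $c(k^{-1}+k\rho)\le\mu_1/2$. Step 4 applies as before. $\square$

The exceptional set in (8) does not depend on $\bar\theta$ or $\bar u$. These may therefore come from a conventional observer run beforehand. By (12), the state error converges to that of the observer which knows $\theta$, and $e-\varepsilon\to0$. The filtered input is thus reconstructed too.

Definitions 1 and 2 concern the disturbed system. For small inputs they can be checked on the undisturbed one. Let $g$ be $T$-periodic in $t$, which includes the autonomous case, and let $\mathcal P$ be the period map for $\theta=\theta^0$, $\xi=0$. We make two assumptions.

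**(H)** A compact set $\mathcal N$ is mapped by $\mathcal P$ into its interior. Over $\Lambda=\bigcap_{j\ge0}\mathcal P^j(\mathcal N)$ there is a continuous invariant splitting $E^u\oplus E^{cs}$ with $\dim E^u=1$. For some $N$, at every point of $\Lambda$,
$$\|D\mathcal P^N|_{E^u}\|\ge2\max\{1,\|D\mathcal P^N|_{E^{cs}}\|\}.$$

Hyperbolic attractors of maps or flows with one unstable direction satisfy (H). Under (H), $E^u$ integrates uniquely to *unstable leaves*, which are injectively immersed lines of infinite length in $\Lambda$ (Bonatti et al., 2005). For solutions starting in $\Lambda$, let $\varphi_\infty$ be the regressor with its filter started at $t=-\infty$.

**(N)** There is no $a\ne0$ and no unstable leaf such that $\varphi_\infty(t,x_0)a$ is independent of $x_0$ in that leaf for all $t\in[0,T]$.

On a topologically mixing hyperbolic attractor the leaves are dense. There (N) says only that no nontrivial combination of the regressors is a function of time alone.

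**Theorem 6.** Under (H) and (N) there are $\delta,R>0$ with the following property. Let $U$ be the ball of radius $R$ about any $x_*\in\Lambda$, and let $v_0$ span $E^u(x_*)$. Then $v_0$ is a dominant unstable direction and $\varphi$ is exciting along $v$, with common constants, whenever $\|\theta-\theta^0\|\le\delta$ and $\Delta\le\delta$. After decreasing $\delta$, a single observer (4), (5) therefore achieves (3) and (8) for all these $\theta$ and all admissible inputs.

*Proof.* Extend the splitting continuously to a small trapping neighbourhood of $\Lambda$, and take narrow cones around $E^u$ and $E^{cs}$. The map $D\mathcal P^N$ sends the first cone strictly into itself, and its inverse does the same to the second. Vectors of the first cone are stretched by a factor exceeding $3/2$, and by more than $3/2$ times the factor for any vector of the second.

For small $\delta$, the transition maps of (2) over the intervals $[jNT,(j+1)NT]$ are uniformly $C^1$-close to $\mathcal P^N$. They inherit these properties and the trapping neighbourhood. For small $R$, the vector $v$ then stays in the first cone at the times $jNT$ and grows exponentially.

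Let $t\ge\tau$ be multiples of $NT$. Pulling $E^{cs}$ back from time $t$ to time $\tau$ gives a hyperplane uniformly transversal to $v(\tau)$, on which growth is exponentially slower than that of $v$. Since $\Pi(t)\Phi(t,\tau)v(\tau)=0$, this proves (7). Other values of $t,\tau$ change only $D$.

Suppose that no choice of $\delta,L,\mu$ gives excitation. Then there are $\theta_j\to\theta^0$, inputs tending uniformly to zero, initial states, times $t_j\ge j$, and unit vectors $a_j\to a$ such that, with $L=j$,
$$\int_{t_j}^{t_j+j}a_j^T\mathcal Ga_j\,d\tau\to0 .$$
Shift time by a multiple of $NT$ so that this window contains $[0,T]$.

Parametrize the stretched curves at the new time $0$ by arc length. By Lemma 4 they have bounded curvature, so a subsequence converges locally in $C^1$ to a complete curve. Its backward iterates under $\mathcal P^N$ remain in the trapping neighbourhood and are tangent to the first cone. It is therefore an unstable leaf.

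The regressors converge locally uniformly to $\varphi_\infty$. The displayed integral controls the squared arc-length derivative of $\varphi a_j$, and arc length changes by a bounded factor during $[0,T]$. By the Cauchy–Schwarz inequality, $\varphi_\infty(t,\cdot)a$ is constant on the leaf for $t\in[0,T]$. This contradicts (N). $\square$

The next result applies to all estimators, of finite order or not.

**Theorem 7.**

(a) Suppose that, for some $\theta$ and some $\xi^*$ with $\sup\|\xi^*\|<\Delta$, system (2) has a bounded solution $x^*$ whose variational equation is uniformly exponentially stable. Let $U$ be a sufficiently small ball about $x^*(0)$, and let $\tilde\theta\ne\theta$ be sufficiently close to $\theta$. Then every estimator has $\limsup$ error at least $\|\tilde\theta-\theta\|/2$ on a subset of $U$ of positive measure, for one of these two parameters and some admissible input.

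(b) Suppose that $\Delta>0$ and that the solutions from $U$ with parameter $\theta$ are uniformly bounded over all admissible inputs. Then there is $c>0$ with the following property. If $t\ge2$ and $\|\tilde\theta-\theta\|\le c/\sqrt{t\ln t}$, every estimator has error at least $\|\tilde\theta-\theta\|/2$ at time $t$ on at least a quarter of $U$, for one of these two parameters and some admissible input.

*Proof.* Put $d(t,x)=g(t,Cx,\theta)-g(t,Cx,\tilde\theta)$. A solution $x$ for $(\theta,\xi)$ is also a solution for $(\tilde\theta,\xi+d(\cdot,x))$.

Let $\nu$ be the stationary process in $\mathbb R^n$ with $d\nu=-\nu\,dt+dW$. We use a consequence of Girsanov's theorem (Liptser and Shiryaev, 2001). Let $h$ be adapted and absolutely continuous, with $h(0)$ non-random, and suppose that
$$\|h(0)\|^2+\tfrac12\int_0^\infty\|\dot h+h\|^2dt\le\chi \tag{15}$$
for a constant $\chi$. Then the law of $\nu+h$ has relative entropy at most $\chi$ with respect to the law of $\nu$. In particular it is absolutely continuous. To *stop* $h$ will mean to continue it by $\dot h=-h$.

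(a) Put $\sigma(t)=\sigma_0/(1+t)$. Given a small $\delta>0$, choose $\sigma_0>0$ so that $\mathcal A=\{\sup\sigma\|\nu\|<\delta\}$ has positive probability. Let $x$ be the solution from $x^*(0)$ for $(\theta,\xi^*+\sigma\nu)$, and set
$$\tilde\xi=\xi^*+\sigma\nu+d(\cdot,x).$$
Draw $\tilde x_0$ uniformly from $U$, independently of $\nu$, and let $\tilde x$ be the solution from $\tilde x_0$ for $(\tilde\theta,\tilde\xi)$. Then $\tilde x$ is also the solution for $(\theta,\xi^*+\sigma(\nu+h))$, where
$$h=\big(d(\cdot,x)-d(\cdot,\tilde x)\big)/\sigma .$$

Take $\delta$, $U$ and $\|\tilde\theta-\theta\|$ small. Until $\sigma\|\nu\|$ reaches $\delta$, both inputs are admissible. By robustness of exponential stability, $x$ and $\tilde x$ also stay near $x^*$ and approach each other at a uniform exponential rate. If we stop $h$ at that time, (15) holds for each $\tilde x_0$.

Suppose that the assertion fails. Since $\tilde\xi$ is independent of $\tilde x_0$, Fubini's theorem shows that the estimate computed from $C\tilde x$ satisfies $\limsup\|\hat\theta-\tilde\theta\|<\|\tilde\theta-\theta\|/2$ along integer times, almost surely on $\mathcal A$. The law of $(\tilde x_0,\nu+h)$ is absolutely continuous with respect to the product law of $(\tilde x_0,\nu)$. Hence the same inequality holds for $\|\hat\theta-\theta\|$, almost surely on $\mathcal A$. These two inequalities are incompatible.

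(b) Take a constant $\sigma=c_1/\sqrt{\ln t}$, with $c_1$ so small that $\mathcal A=\{\sigma\max_{[0,t]}\|\nu\|<\Delta\}$ has probability at least $7/8$. Let $x_0$ be uniform on $U$ and independent of $\nu$, and let $x$ be the solution for $(\theta,\sigma\nu)$. Put $h=d(\cdot,x)/\sigma$, stopped at time $t$ or when $\sigma\|\nu\|$ reaches $\Delta$.

Then (15) holds with $\chi=O(\|\tilde\theta-\theta\|^2t\ln t)$. For small $c$, Pinsker's inequality bounds by $1/8$ the total variation distance between the laws of $(x_0,\nu+h)$ and $(x_0,\nu)$.

Suppose that the assertion fails, and let $\mathcal B=\{\|\hat\theta(t)-\theta\|<\|\tilde\theta-\theta\|/2\}$. Under $(\theta,\sigma\nu)$, the event $\mathcal A\cap\mathcal B$ has probability at least $21/32$. So $\mathcal B$ has probability at least $21/32$ under $(\tilde\theta,\sigma(\nu+h))$, and at least $17/32$ under $(\tilde\theta,\sigma\nu)$. In the last experiment $\mathcal A\cap\mathcal B$ has probability at least $13/32>1/4$. On this event the input is admissible on $[0,t]$ and the error exceeds $\|\tilde\theta-\theta\|/2$, a contradiction. $\square$

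Finally we drop the uniform expansion and the initial guess, and allow any $\Delta$. The conclusion concerns identifiability from the whole record, and we do not give an observer for it. The use of extreme values of the disturbance is borrowed from set-membership identification with random noise (Bai et al., 1998).

**Theorem 8.** Let $w\in\mathbb R^m$ be a unit vector and $\delta>0$. Suppose that, for every $E\subset U$ of positive measure and every unit $a\in\mathbb R^p$,
$$\liminf_{t\to\infty}\ \sup_{x_0,\tilde x_0\in E}w^T\big(\varphi(t,x_0)-\varphi(t,\tilde x_0)\big)a\ \ge\ \delta. \tag{16}$$
Then the output on $[0,\infty)$ determines a list of at most $(c/\delta)^p$ points of $\Omega$ which contains $\theta$ for almost every $x_0\in U$. The constant $c$ depends only on $A,C,K,\Omega$ and the bounds on $g$.

*Proof.* Let $e(t,\vartheta)$ be the output error in (4) with $\hat\theta$ frozen at $\vartheta$. Its first two derivatives in $\vartheta$ are bounded by some $B$. Hence
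$$H(\vartheta)=\limsup_{t\to\infty}w^Te(t,\vartheta)+\tfrac B2\|\vartheta\|^2$$
is a convex function determined by the output. List those $\vartheta\in\Omega$ whose subdifferential $\partial H(\vartheta)$ contains a ball of radius $\delta/(p+1)$. Subdifferentials at distinct points have disjoint interiors, and over $\Omega$ they lie in a fixed ball. Comparison of volumes bounds the length of the list.

Choose $t_j\to\infty$ along which $w^T\varepsilon$ tends to its upper limit. These times do not depend on $x_0$. Let $\mathcal W(x_0)$ be the set of limit points of $-\varphi(t_j,x_0)^Tw$. Since $e(t,\theta)-\varepsilon(t)\to0$ and $\partial_\vartheta e(t,\theta)=-\varphi$, Taylor's formula gives
$$B\theta+\operatorname{conv}\mathcal W(x_0)\subset\partial H(\theta).$$

Suppose that $\mathcal W(x_0)$ has width less than $\delta$ in some direction, for a set of $x_0$ of positive measure. By countability there are a unit vector $a$, an interval shorter than $\delta$, an index $j_0$, and a set $E$ of positive measure on which $w^T\varphi(t_j)a$ lies in that interval for all $j\ge j_0$. This contradicts (16).

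So the width is at least $\delta$ in all directions, for almost every $x_0$. A convex body of such width contains the ball of radius $\delta/(p+1)$ about its centroid. $\square$

## 5. Example

We begin with the negative case. Suppose that an autonomous system (2) has a hyperbolic stable limit cycle. Model (1) in a stably oscillating regime, written in the coordinates of Tyukin et al. (2014), is an instance.

Let $z(t)$ be the periodic solution of the adjoint equation with $z^T\dot x=1$.It is not constant, because $\dot x$ has zero mean. For the input $\xi^*=-\delta\dot z$, the averaged phase equation is
$$\dot\phi=-\delta\,\big\langle z(\cdot+\phi)^T\dot z\big\rangle .$$
It has an exponentially stable equilibrium at $\phi=0$. By Malkin's theorem (Hoppensteadt and Izhikevich, 1997), the forced system has an exponentially stable periodic solution for small $\delta>0$. Theorem 7(a) then rules out (3) near any non-isolated feasible parameter with such a cycle, for every $\Delta>0$. Open constraints, such as a prescribed number of hyperbolic equilibria, do not change this.

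Now consider the alternately excited van der Pol oscillators of Kuznetsov (2005), with measured displacements $y_1,y_2$:
$$\begin{aligned}
\ddot y_1+\big(\theta_1\cos\tfrac{\pi t}3+\theta_2y_1^2\big)\dot y_1+\theta_3y_1&=\theta_4\,y_2\cos2\pi t,\\
\ddot y_2+\big(\theta_5\cos\tfrac{\pi t}3+\theta_6y_2^2\big)\dot y_2+\theta_7y_2&=\theta_8\,y_1^2 .
\end{aligned}\tag{17}$$
Set $x_1=y_1$ and $x_2=\dot y_1+\theta_1y_1\cos\frac{\pi t}3+\theta_2y_1^3/3$, and define $x_3,x_4$ likewise. This puts (17) in the form (2), with $A$ consisting of two $2\times2$ shift blocks. Take $K$ block diagonal. Unknown inputs may enter all four state equations.

For $\theta^0=(-5,1,4\pi^2,\frac12,5,1,16\pi^2,\frac12)$, Wilczak (2010) gave a computer-assisted proof that the period-6 map has a uniformly hyperbolic attractor with one unstable direction. Thus (H) holds, and it remains to verify (N).

Parametrize an unstable leaf analytically by $s$, so that the $y_i(t,s)$ are analytic. Let $\mathbb K$ be the field of quotients of real-analytic functions of $t\in(0,6)$.

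For each $i$, the functions $y_i,\dot y_i$ are algebraically independent over $\mathbb K$. Otherwise $y_i$ and its time derivatives would generate a field of transcendence degree at most one. By (17), so would $y_1,\dot y_1,y_2,\dot y_2$. At a generic time the image of the leaf would then lie in a bounded part of an algebraic curve, which has finite length. This is impossible.

Suppose that $\varphi_\infty a$ is independent of $s$. To each component apply the characteristic polynomial, in $d/dt$, of the corresponding block of $F$. This gives analytic functions $f_1(t),f_2(t)$ with
$$\begin{aligned}
N_1&:=\big(a_1\cos\tfrac{\pi t}3+a_2y_1^2\big)\dot y_1+a_3y_1+f_1=a_4\,y_2\cos2\pi t,\\
N_2&:=\big(a_5\cos\tfrac{\pi t}3+a_6y_2^2\big)\dot y_2+a_7y_2+f_2=a_8\,y_1^2 .
\end{aligned}$$

If $a_4\neq0$, the first equation of (17) expresses $\ddot y_1$ as a polynomial in $y_1,\dot y_1$ with analytic coefficients. Substitute $y_2=N_1/(a_4\cos2\pi t)$ in the second equation and multiply by $\cos^42\pi t$. By independence, the result is an identity of polynomials in $y_1,\dot y_1$. At $t=1/4$ only the term $\theta_6y_2^2\dot y_2$ survives, and it gives $N_1^3=0$. Hence $a_1=a_2=a_3=0$ and $y_2\in\mathbb K$, a contradiction.

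If $a_8\ne0$, the field $\mathbb K(y_2,\dot y_2)$ contains $y_1^2$ and is closed under $d/dt$. It therefore contains $\dot y_1/y_1$ and $\ddot y_1/y_1$. Dividing the first equation of (17) by $y_1$ shows that it contains $y_1$. Thus $N_2/a_8$ is a square in this field of rational functions. But $N_2$ has degree one in $\dot y_2$ or in $y_2$ unless $a_5=a_6=a_7=0$. So $y_1^2\in\mathbb K$, again a contradiction.

Hence $a_4=a_8=0$, and independence gives $a=0$. By Theorem 6, for $\theta$ near $\theta^0$ the observer reconstructs all eight coefficients exactly, under every sufficiently small input and for almost every initial state in $U$.

## 6. Conclusion

The parameter error caused by an unknown bounded input depends on the dynamics of the plant. Near exponentially stable solutions no estimator removes it. With a dominant unstable direction and an exciting regressor, a finite-order observer removes it for almost every initial state, at a rate optimal up to logarithms. The input must be small unless the excitation is instantaneous.

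The observer is local, requires exact output measurements, and assumes that the input does not depend on the state. We have not proved its convergence for non-uniformly hyperbolic attractors, or for several unstable directions none of which dominates.

## Appendix

*Proof of Lemma 4.* Evaluate $J$ at the true $\theta$, and put $u_*=v/\|v\|$. For $z(t)=\Phi(t,\tau)z_0$ we have
$$\frac d{dt}\,\frac{v^Tz}{\|v\|^2}=\frac{u_*^T(J+J^T)\Pi z}{\|v\|}.$$
By (7), the right-hand side has modulus at most $ce^{-\alpha(t-\tau)}\|z_0\|/\|v(\tau)\|$. Integrating, and using (7) again for $\Pi z$, we get
$$\|\Phi(t,\tau)\|\le c\,\lambda(t,\tau),\qquad\lambda(t,\tau):=\|v(t)\|/\|v(\tau)\|. \tag{18}$$

Differentiate (2) along $v_0$. The input drops out. By induction on $j=2,3$, the function $x^{(j)}$ vanishes initially and solves $\dot x^{(j)}=Jx^{(j)}+O(\|v\|^j)$. Hence, by (18) and (7),
$$\|x^{(j)}(t)\|\le c\|v(t)\|\int_0^t\|v(\tau)\|^{j-1}d\tau\le c\|v(t)\|^j .$$
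Similarly $\dot M^{(j)}=FM^{(j)}+O(\|v\|^j)$, which gives the bound on $M^{(j)}$. Since $\frac d{dt}\ln\|v\|=u_*^TJu_*$, normalizing the equations for $x',x'',M',M''$ gives (5).

The linearization of (5) about $q_*$ is block triangular, with bounded coefficients. The first equation of (5) has the explicit solution
$$u(t)=\frac{\Phi(t,\tau)u(\tau)}{\sqrt{\|\Phi(t,\tau)u(\tau)\|^2+1-\|u(\tau)\|^2}} .$$
The transition matrices of the four diagonal blocks are therefore
$$\frac{\Pi(t)\Phi(t,\tau)}{\lambda}+\frac{u_*(t)u_*(\tau)^T}{\lambda^2},\qquad
\frac{\Phi(t,\tau)}{\lambda^2},\qquad\frac{e^{F(t-\tau)}}{\lambda},\qquad\frac{e^{F(t-\tau)}}{\lambda^2}.$$
All decay exponentially, by (7) and (18). So the linearization is uniformly exponentially stable.

While $\|q-q_*\|\le1$, the difference $q-q_*$ solves the linearized equation with a remainder of size $O(\|q-q_*\|^2+\|\eta\|)$. For small $\rho_0$, variation of constants keeps $\|q-q_*\|\le c\rho_0$. Gronwall's inequality then absorbs the quadratic term and gives (9). $\square$

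*Proof of Lemma 5.* We may assume that $G$ is scalar. On a chord $[s_0,s_1]$ of $U$ parallel to $v_0$, for $t\ge\tau$,
$$\int_{s_0}^{s_1}G'(t)G'(\tau)\,ds=\big[G(t)G'(\tau)\big]_{s_0}^{s_1}-\int_{s_0}^{s_1}G(t)G''(\tau)\,ds .$$
By (7), the boundary term is $O(e^{-\alpha t})$, and the last integrand is $O(\|v(\tau)\|/\|v(t)\|)=O(e^{-\alpha(t-\tau)})$. Integration over the chords and over both times gives
$$\int_U\Big(\int_{t_1}^{t_2}G'\,dt\Big)^2dx_0\le\tilde c\,(t_2-t_1)\qquad(t_2\ge t_1\ge0).$$
This proves the mean-square bound.

We now use the theorem of Gál and Koksma (1950). If every sum of $j$ consecutive terms of a sequence of functions has mean square $O(j)$, uniformly in its position, then the partial sums are $O(j^{1/2}\ln^{3/2+\epsilon}j)$ almost everywhere, for each $\epsilon>0$. Apply it to the terms $\int_{i}^{i+1}G'dt$. Since $G'$ is bounded, the estimate extends from integer times to all times. $\square$
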